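# A dimension-free theory of generalization phase transitions in Bayesian diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a diffusion model built from $N$ samples stop recalling them and begin to generalize? For Bayesian information restricted diffusion (BIRD) models, Hunt, Kamb and Ganguli found that the posterior over the training set has entropy $(\ln N-I)_+$, where $I$ is the mutual information between an image and its restricted noisy observation. Their theorem is asymptotic, and it assumes concentration and large deviation properties of the data. We prove finite-sample laws that hold in every dimension, at every noise level and for every linear restriction. For an *arbitrary* data distribution, each image $\varphi$ has its own threshold $J(\varphi)$, whose average is $I$. The mean posterior entropy on training observations equals $\mathbb E(\ln N-J)_+$ up to $\sqrt{\ln N/\pi}+1.2$ nats, and the coefficient $1/\sqrt\pi$ is optimal. The same thresholds determine which images are memorized and when the model generalizes to test observations. They also give a necessary and sufficient condition for the mutual information formula on training observations. For every log-concave data distribution we prove that formula, including its test and pointwise versions. The error is $O(1)$ away from the phase boundary and $O(\sqrt{\ln N})$ everywhere.

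## 1 Introduction and related work

A diffusion model that uses the exact score of its training set can only reproduce that set, yet trained models produce new images. Local score models [2, 3] explain part of this gap by letting each pixel see only a patch of the noisy image. Hunt, Kamb and Ganguli [1] extended this idea to BIRD models, in which a pixel infers from any restricted observation which of the $N$ training images produced it. Their main theorem says that the entropy $S$ of this posterior obeys

$$S\approx(\ln N-I)_+ . \tag{1}$$

The model thus memorizes when the mutual information $I$ exceeds $\ln N$, and generalizes otherwise. They state versions for training observations, for test observations, and for a single fixed observation.

The derivation in [1, App. D.5] uses the random energy model in the limit $\ln N\to\infty$. It assumes that the log-likelihood has a rate function of a prescribed shape. The averaged versions also assume that the Bayesian surprise and the information density concentrate. This leaves open which data distributions obey (1), what replaces (1) for the others, and how large the error is at finite $N$. The error should not depend on dimension. The critical patch of [1] contains about $\sigma_t^2\ln N$ pixels at noise level $\sigma_t$, so an error that grows with the number of pixels exceeds $\ln N$ at high noise.

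The random energy approach to diffusion models began with [4], and was developed for kernel density estimators and manifold data in [5, 6]. Merger and Goldt [7] argue that memorization is governed by local data coverage, which is close in spirit to our image-dependent thresholds. Chen and Wang [8] prove critical windows for a specific family of random empirical measures.

The BIRD posterior is also a vector of normalized importance weights. Chatterjee and Diaconis [9] locate the required sample size when the log-weights concentrate, as in the information spectrum method [10]. Without assuming concentration, Phan, Mackey and Alvarez-Melis [11] prove a one-sided bound, which here reads $\mathbb E S\ge\ln N-I-\ln2$ on test observations.

For Gaussian channels, the Poincaré inequality bounds the conditional variance of the information density in terms of dimension and power [12], or on average by the minimum mean squared error [13]. Together with [14], the latter yields errors of order $\sqrt I$, which can be far larger than $\ln N$. We instead use Ehrhard's inequality [15], in the manner of Paouris and Valettas [16], and a convexity theorem of W.-K. Chen [17]. Our contributions are as follows.

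(1) We prove an entropy law with no assumption on the data distribution. Its worst-case error is $\sqrt{\ln N/\pi}+O(1)$, with matching upper and lower bounds.

(2) We show that each image has a sharp memorization threshold $J(\varphi)$, with a window of width $O(\sqrt{\ln N})$. The amount of data needed for generalization is set by the upper quantiles of $J$, and need not be close to $e^I$.

(3) We give a necessary and sufficient condition for (1) to hold on training observations.

(4) We prove the test and pointwise versions of (1) for all log-concave data, with dimension-free errors on both sides of the transition. An example shows that these versions are false for general data, even when the training version holds.

Sections 3 and 4 state the results. The appendices contain the proofs.

## 2 Overall framework

Let $\mathcal D=(\varphi_1,\dots,\varphi_N)$ be drawn i.i.d. from a distribution $P_0$ on $\mathbb R^d$, with $N\ge2$. Throughout we write

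$$R=\ln N .$$

The forward process turns an image $\varphi$ into $\phi_t=\sqrt{\bar\alpha_t}\,\varphi+\sqrt{1-\bar\alpha_t}\,\eta$, where $\eta$ is standard Gaussian and $0<\bar\alpha_t<1$. Put $\sigma_t^2=(1-\bar\alpha_t)/\bar\alpha_t$.

Under a *linear restriction*, a pixel observes $\mathcal P\phi_t$ for a fixed matrix $\mathcal P$. This covers patches of any shape, as well as the unrestricted empirical score. Invertible transformations of the observation do not affect any posterior. We may therefore give $\mathcal P$ orthonormal rows and write the observation as

$$Y=X+\eta,\qquad X=\mathcal P\varphi/\sigma_t\in\mathbb R^n,\qquad \eta\sim\mathcal N(0,\mathrm{Id}_n). \tag{2}$$

The BIRD posterior and its entropy are

$$w_j=\frac{p(Y|\varphi_j)}{\sum_k p(Y|\varphi_k)},\qquad S=-\sum_{j=1}^N w_j\ln w_j .$$

The denoiser at pixel $x$ returns $\sum_jw_j\varphi_{j,x}$. Under $\mathbb E_{train}$ the observation is generated from $\varphi_1$. Under $\mathbb E_{test}$ it is generated from a fresh image. Both expectations also average over $\mathcal D$. The plain symbols $\mathbb E$ and $\mathbb P$ refer to one image $\varphi\sim P_0$ and its observation $Y$.

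Let $p(y)$ be the density of $Y$. The information density and its two conditional means are

$$\imath(\varphi,y)=\ln\frac{p(y|\varphi)}{p(y)},\qquad J(\varphi)=\mathbb E[\imath\,|\,\varphi],\qquad D(y)=\mathbb E[\imath\,|\,Y=y].$$

Here $D(y)$ is the Bayesian surprise used in [1]. We call

$$J(\varphi)=D_{KL}\big(p(\cdot|\varphi)\,\|\,p\big)$$

the *image information*. Both $J$ and $D$ have mean $I=I(\varphi;Y)$, which we allow to be infinite.

To measure generalization directly, we compare the BIRD posterior with the population posterior on test observations:

$$\mathcal E=\sup_{0\le T\le1}\ \mathbb E_{test}\Big|\sum_jw_j\,T(\varphi_j,Y)-\mathbb E[T(\varphi,Y)\,|\,Y]\Big| .$$

The supremum is over measurable statistics $T$. If pixel values lie in $[0,1]$, then $\mathcal E$ bounds the mean absolute difference between the BIRD denoiser and the population denoiser.

## 3 Every image has its own memorization threshold

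The information density fluctuates because of the noise and because of the choice of image. Our first theorem shows that the noise blurs the transition by only $O(\sqrt R)$, whatever the data. Everything else is determined by the distribution of $J$.

**Theorem 3.1.** *Let $P_0$ be any probability distribution, and consider any linear restriction and noise level.*

*(a) Posterior entropy.*

$$-\ln2\ \le\ \mathbb E_{train}S-\mathbb E(R-J)_+\ \le\ \sqrt{R/\pi}+\tfrac12+\ln2 . \tag{3}$$

*For every $N$, the supremum of the middle expression over Gaussian distributions $P_0$ in all dimensions is at least $\sqrt{R/\pi}-\ln2$.*

*(b) Memorization. For every image $\varphi$ with $J(\varphi)\ge R$,*

$$\mathbb E_{train}[1-w_1\,|\,\varphi_1=\varphi]\le\exp\Big(-\frac{(J(\varphi)-R)^2}{4J(\varphi)}\Big).$$

*Conversely, for $0<a\le R$,*

$$\mathbb E_{train}\big[w_1\mathbf 1\{J(\varphi_1)\le a\}\big]\le e^{-(\sqrt R-\sqrt a)^2}.$$

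*(c) Generalization. For $R/4\le a\le R\le b$,*

$$\mathbb P(J\ge b)\big(1-e^{-(b-R)^2/(4b)}\big)\ \le\ \mathcal E\ \le\ 3\,\mathbb P(J>a)+3e^{-(\sqrt R-\sqrt a)^2}.$$

For $N=10^4$, the error in (3) is below 3 nats for every data distribution, patch size and noise level. By data processing, $J(\varphi)$ increases with the patch and decreases with the noise. Each image therefore has a phase diagram like that of [1], with boundary $J(\varphi)=\ln N$.

**Corollary 3.2.** *Consider any sequence of such models with $N\to\infty$.*

*(i) The formula $\mathbb E_{train}S=(R-I)_++o(R)$ holds if and only if*

$$\min\{\mathbb E(R-J)_+,\ \mathbb E(J-R)_+\}=o(R).$$

*(ii) Suppose that $\mathbb P(|J-R|\le t\sqrt R)\to0$ for every fixed $t$. Then $\mathbb E_{train}w_1-\mathbb P(J>R)\to0$. Moreover, $\mathcal E\to0$ if and only if $\mathbb P(J>R)\to0$.*

Thus (1) fails on training observations exactly when the data has appreciable weight on both sides of the threshold, in the sense of (i). The proofs are in App. B, and examples are in App. D.

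## 4 Mutual information sets the phase boundary for log-concave data

The entropy on test observations is more delicate. In the memorizing phase, no training image is typical of the population posterior. The BIRD posterior then sits on atypical images, and it can be spread over many of them. App. D.2 gives a distribution with $I>R$ and $\mathbb E_{train}S=O(1)$, but with

$$\mathbb E_{test}S\ge(\tfrac12-o(1))R .$$

Log-concavity rules this out. The log-concave class contains Gaussian fields with any power spectrum, uniform distributions on convex bodies, and all Gibbs distributions with a convex energy. Put

$$v(y)^2=\operatorname{Var}(\imath\,|\,Y=y),\qquad \Delta=1+\min\Big\{\sqrt I,\ \frac{I}{|R-I|}\Big\}.$$

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every log-concave $P_0$, every linear restriction, every noise level and every $N\ge2$.*

*(a) For every fixed observation $y$,*

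$$\Big(\mathbb E_{\mathcal D}\big|S-(R-D(y))_+\big|^2\Big)^{1/2}\le C\,(1+v(y)).$$

*(b) For both $\star=train$ and $\star=test$,*

$$\mathbb E_\star\big|S-(R-D(Y))_+\big|\le C\Delta,\qquad \big|\mathbb E_\star S-(R-I)_+\big|\le C\Delta .$$

Considering $I\le 2R$ and $I>2R$ separately shows that $\Delta\le3+\sqrt{2R}$ always. If $|R-I|\ge\varepsilon R$, then $\Delta\le2+1/\varepsilon$. Away from the boundary, (1) therefore holds up to a constant number of nats. On the boundary, the order $\sqrt R$ is attained on training observations (App. D.1). The proof is in App. C.

## 5 Discussion

A sharp transition is a property of Gaussian noise, and it occurs image by image for all data. Whether the transitions of different images merge into the single boundary $I=\ln N$ is a property of the data. They merge for log-concave distributions, and can be far apart for mixtures.

Our results have three limitations. First, the two theorems concern fixed linear restrictions. For the nonlinear and randomized restrictions also allowed in [1], we prove only Lemma B.1, which gives the training entropy within $\ln2$ in terms of $\imath$. Second, the lower bound on $\mathcal E$ concerns the worst bounded statistic, and a particular pixel may be easier to estimate. Third, as in the theorem of [1], observations are fixed or come from the forward process. We do not analyze trajectories of the reverse sampler.

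# Appendices

## A Notation and background

### A.1 Conventions and elementary identities

We write $\mu$ for the law of $X$ in (2), and regard $\imath$ and $J$ as functions of $X$. From now on $x$ denotes a point of $\mathbb R^n$. The standard Gaussian measure is $\gamma$, and $G$ is a standard normal variable with distribution function $\Phi$. The letter $C$ denotes absolute constants that may change from line to line. We write $\mathbb E[F;B]=\mathbb E[F\mathbf 1_B]$.

Set $W_j=e^{\imath(\varphi_j,Y)}$. For a function $h(\varphi,y)$, define

$$A_h=\frac1N\sum_jW_j\,h(\varphi_j,Y),\qquad Z=A_1,\qquad\text{so that}\quad w_j=\frac{W_j}{NZ}.$$

Under the test law and given $Y$, the summands of $A_h$ are i.i.d., and $\mathbb E_{test}[A_h|Y]=\mathbb E[h|Y]$. The training law has density $W_1$ with respect to the test law. Hence, for $F$ symmetric in the training images,

$$\mathbb E_{train}F=\mathbb E_{test}[ZF]. \tag{4}$$

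In particular $\mathbb E_{train}[1/Z]\le1$.

As in [9], split each summand of $A_h$ according to whether $\imath>c$. Bounding the first part in $L^1$ and the second by its conditional variance gives

$$\mathbb E_{test}\big|A_h-\mathbb E[h|Y]\big|\le2\,\mathbb E[|h|;\imath>c]+e^{(c-R)/2}(\mathbb Eh^2)^{1/2}. \tag{5}$$

Finally, if a random variable $T$ has mean $m$ and variance $V$, then

$$\mathbb E(R-T)_+-(R-m)_+=\min\{\mathbb E(R-T)_+,\mathbb E(T-R)_+\}\le\min\Big\{\frac{\sqrt V}2,\frac V{4|R-m|}\Big\}. \tag{6}$$

The equality follows from $\mathbb E(R-T)_+-\mathbb E(T-R)_+=R-m$, and remains true when $m=+\infty$. For the inequality, write the left side as $\frac12(\mathbb E|R-T|-|R-m|)$ and use $\mathbb E|R-T|\le\sqrt{V+(R-m)^2}$.

### A.2 Results used from the literature

In (T1) and (T2), $A$ and $B$ are convex sets of positive measure and $\theta\in(0,1)$.

**(T1)** [15] $\Phi^{-1}(\gamma(\theta A+(1-\theta)B))\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B))$.

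**(T2)** [19] A log-concave measure satisfies $\mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}$. Linear images and convolutions of log-concave measures are log-concave.

**(T3)** [17, Thm. 1] Let $F:\mathbb R^n\to\mathbb R$ be convex, with $\mathbb Ee^{\lambda F(\eta)}<\infty$ for all $\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\ln\mathbb Ee^{\lambda F(\eta)}$, given the value $\mathbb EF(\eta)$ at $0$, is convex on $\mathbb R$.

**(T4)** [18, Prop. 10] Let $\mu$ be log-concave. Let $f$ be locally Lipschitz, with $f,\partial_if\in L^2(\mu)$ and $\int\partial_if\,d\mu=0$ for all $i$. Then
$$\operatorname{Var}_\mu f\le\sum_i\|\partial_if\|_{H^{-1}(\mu)}^2 .$$
Here $\|h\|_{H^{-1}(\mu)}$ is the supremum of $\int hg\,d\mu$ over locally Lipschitz $g\in L^2(\mu)$ with $\int|\nabla g|^2d\mu\le1$.

**(T5)** (Brascamp–Lieb; see [18, Cor. 8].) If a probability density is $e^{-|x|^2/2}$ times a log-concave function, then $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ for all locally Lipschitz $g$.

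**(T6)** [14] If $\mathbb E|X|^2<\infty$ in (2), then $\mathbb E|X-\mathbb E[X|Y]|^2\le2I$. This is the I-MMSE identity combined with the monotonicity of the error in the signal-to-noise ratio.

**(T7)** [20] If $u$ has a log-concave density $q$ on $\mathbb R$, then $\operatorname{Var}(\ln q(u))\le1$.

We also need the following standard consequence of (T1) and (T2).

**Lemma A.1.** *Let $F:\mathbb R^n\to\mathbb R$ be concave.*

*(i) $F(\eta)$ has the law of $f(G)$ for a concave nondecreasing $f:\mathbb R\to\mathbb R$.*

*(ii) If $X$ is log-concave, then $F(X)$ has the law of $\ell(u)$ for a concave nondecreasing $\ell:(0,\infty)\to\mathbb R$, where $u$ is exponential with mean one.*

**Proof.** For (i), let $f(z)=\max\{t:\gamma(F\ge t)\ge\Phi(-z)\}$. This is a quantile function, so it is nondecreasing and $f(G)$ has the required law. Concavity of $F$ gives

$$\theta\{F\ge f(z)\}+(1-\theta)\{F\ge f(z')\}\subset\{F\ge\theta f(z)+(1-\theta)f(z')\}.$$

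By (T1), the left side has measure at least $\Phi(-\theta z-(1-\theta)z')$. Hence $f$ is concave. For (ii), replace $\Phi(-z)$ by $e^{-u}$ and use (T2). $\square$

## B The phase transition for arbitrary data

### B.1 From posterior entropy to information density

The first step is a change of measure in the style of [10]. It holds for every observation channel that has densities.

**Lemma B.1.** *Under the training law, let $\xi=-\ln w_1-(R-\imath(\varphi_1,Y))_+$. Then $\mathbb E_{train}e^{\pm\xi}\le2$. Consequently*

$$\big|\mathbb E_{train}S-\mathbb E(R-\imath)_+\big|\le\ln2,\qquad \mathbb E_{train}|\ln Z|\le\ln4+\mathbb E(\imath-R)_+ .$$

**Proof.** We have $e^\xi=\min(1,W_1/N)/w_1$ and $\mathbb E_{train}[1/w_1\,|\,\varphi_1,Y]=1+(N-1)/W_1$. Hence $\mathbb E_{train}e^\xi\le2$. Also $e^{-\xi}=\max(w_1,1/Z)\le1+1/Z$, which has mean at most $2$ by (4).

Jensen's inequality gives $|\mathbb E_{train}\xi|\le\ln2$ and $\mathbb E_{train}|\xi|\le\ln4$. By (4) and symmetry,

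$$\mathbb E_{train}S=\mathbb E_{test}\Big[-\frac1N\sum_jW_j\ln w_j\Big]=\mathbb E_{train}[-\ln w_1],$$

which proves the first consequence. The second follows from $\ln Z=\xi+(\imath-R)_+$. $\square$

### B.2 The information density of a fixed image

Fix $x\in\mathbb R^n$. In the model (2),

$$\imath(x,x+\eta)=-\ln\int\exp\Big((x'-x)\cdot\eta-\tfrac12|x'-x|^2\Big)\,\mu(dx'). \tag{7}$$

This is a finite concave function of $\eta$. It lies above $-|\eta|^2/2$ and below an affine function, so $J(x)$ is finite. Also $\mathbb E[e^{-\imath}|x]=1$. Concavity and this normalization are all that the next two lemmas use.

**Lemma B.2.** *For every $x$ and every $\lambda\ge-1$,*

$$\mathbb E[e^{\lambda\imath}\,|\,x]\le e^{\lambda(1+\lambda)J(x)}. \tag{8}$$

*Hence $\operatorname{Var}(\imath|x)\le2J(x)$. If $0\le a\le J(x)$ and $J(x)>0$, then*

$$\mathbb P(\imath\le a\,|\,x)\le\mathbb E[\min(1,e^{a-\imath})\,|\,x]\le e^{-(J(x)-a)^2/(4J(x))}. \tag{9}$$

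**Proof.** Let $F(\eta)=-\imath(x,x+\eta)$ and $\Psi(\lambda)=\lambda^{-1}\ln\mathbb Ee^{\lambda F}$, with $\Psi(0)=\mathbb EF$. Write $F$ as an increasing limit of maxima of finitely many affine functions. Each approximant satisfies (T3). By monotone and dominated convergence, $\Psi$ is convex on $(-\infty,1]$.

Since $\Psi(0)=-J$ and $\Psi(1)=0$, we get $\Psi(\lambda)\le-(1-\lambda)J$ on $[0,1]$, and the reverse inequality for $\lambda<0$. In both cases $\lambda\Psi(\lambda)\le-\lambda(1-\lambda)J$. Changing the sign of $\lambda$ gives (8).

Expanding (8) at $\lambda=0$ gives the variance bound. For (9), use $\min(1,e^{a-\imath})\le e^{\theta(a-\imath)}$ with $\theta=(J-a)/(2J)$, and apply (8) with $\lambda=-\theta$. $\square$

The next bound depends only on $R$, however large $J(x)$ may be.

**Lemma B.3.** *For every $x$,*

$$0\le\mathbb E[(R-\imath)_+\,|\,x]-(R-J(x))_+\le\sqrt{R/\pi}+\tfrac12 .$$

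**Proof.** By (7) and Lemma A.1, the conditional law of $\imath$ is that of $f(G)$, with $f$ concave and nondecreasing. By (6), the quantity to be bounded is

$$\Gamma=\min\{\mathbb E(R-f(G))_+,\ \mathbb E(f(G)-R)_+\}\ge0 .$$

If $f$ never takes the value $R$, then $\Gamma=0$ by continuity. Otherwise choose $z_0$ with $f(z_0)=R$.

Let $s$ be a supergradient of $f$ at a point $z$. Then $f(G)\le f(z)+s(G-z)$, so

$$1=\mathbb Ee^{-f(G)}\ge\exp\big(-f(z)+sz+s^2/2\big).$$

For $z\le z_0$ we have $f(z)\le R$, and therefore

$$s\le-z+\sqrt{z^2+2R}\le\sqrt{2R}+2z_-, \tag{10}$$

where $z_-=\max(-z,0)$.

If $z_0\ge0$, the tangent at $z_0$ and (10) give $(f(G)-R)_+\le\sqrt{2R}\,G_+$. The right side has mean $\sqrt{R/\pi}$.

If $z_0<0$, integrating (10) gives $(R-f(G))_+\le\sqrt{2R}\,G_-+G_-^2$. The right side has mean $\sqrt{R/\pi}+\frac12$. $\square$

### B.3 Proof of Theorem 3.1

**Part (a).** Average Lemma B.3 over $x$ and apply Lemma B.1. Sharpness is proved in App. D.1.

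**Part (b).** We have $1-w_1\le\min(1,\sum_{j\ge2}W_j/W_1)$. Given $(\varphi_1,Y)$, the mean of the right side is at most $\min(1,e^{R-\imath})$. The first claim now follows from (9).

For the converse, let $\lambda=\sqrt{R/a}-1\ge0$. By (8),

$$\Big(\mathbb E\big[e^{\lambda(\imath-R)};J\le a\big]\Big)^{1/(1+\lambda)}\le\exp\Big(\lambda a-\frac{\lambda R}{1+\lambda}\Big)=e^{-(\sqrt R-\sqrt a)^2}. \tag{11}$$

We finish as in Arimoto's strong converse [21]. With $\theta=\lambda/(1+\lambda)$ we have $w_1\le w_1^\theta=Z^{-\theta}e^{\theta(\imath-R)}$. Hölder's inequality and $\mathbb E_{train}[1/Z]\le1$ then bound $\mathbb E_{train}[w_1;J(\varphi_1)\le a]$ by the left side of (11).

**Part (c), upper bound.** Since $a\ge R/4$, we now have $\lambda\le1$. Let $|h|\le1$, and split the summands of $A_h$ according to whether $J(\varphi_j)>a$. Those with $J(\varphi_j)>a$ contribute at most $2\mathbb P(J>a)$ to $\mathbb E_{test}|A_h-\mathbb E[h|Y]|$.

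For the others, put $\zeta_j=N^{-1}W_jh(\varphi_j,Y)\mathbf 1\{J(\varphi_j)\le a\}$. Symmetrization given $Y$, the inequality $\|\cdot\|_2\le\|\cdot\|_{1+\lambda}$ for sequences, and Jensen's inequality give

$$\mathbb E_{test}\Big|\sum_j\big(\zeta_j-\mathbb E_{test}[\zeta_j|Y]\big)\Big|\le2\,\mathbb E_{test}\Big(\sum_j\zeta_j^2\Big)^{1/2}\le2\big(N\,\mathbb E_{test}|\zeta_1|^{1+\lambda}\big)^{1/(1+\lambda)}.$$

Moreover $N\,\mathbb E_{test}|\zeta_1|^{1+\lambda}\le\mathbb E[e^{\lambda(\imath-R)};J\le a]$. By (11),

$$\mathbb E_{test}\big|A_h-\mathbb E[h|Y]\big|\le2\,\mathbb P(J>a)+2e^{-(\sqrt R-\sqrt a)^2}. \tag{12}$$

Take $h=T-\mathbb E[T|Y]$. The error in the definition of $\mathcal E$ is $|A_h|/Z$. It is at most $1$, and so it is at most $|A_h|+(1-Z)_+$. Since $\mathbb E_{test}(1-Z)_+=\frac12\mathbb E_{test}|A_1-1|$, two applications of (12) give the bound.

**Part (c), lower bound.** Take $T=\mathbf 1\{\imath>R\}$. Then

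$$\mathbb E_{test}\sum_jw_jT(\varphi_j,Y)\le N\,\mathbb E_{test}T(\varphi_1,Y)=\mathbb E[e^{R-\imath};\imath>R].$$

Subtracting this from $\mathbb ET$ gives $\mathcal E\ge\mathbb E[1-\min(1,e^{R-\imath})]$. Restrict to $\{J\ge b\}$ and apply (9), noting that $(J-R)^2/(4J)$ is increasing for $J\ge R$. $\square$

**Proof of Corollary 3.2.** Part (i) follows from (3) and the equality in (6), applied to $J$. For (ii), take $a=R-t\sqrt R$ and $b=R+t\sqrt R$ in parts (b) and (c). The exponential terms tend to $e^{-t^2/4}$ as $R\to\infty$. Then let $t\to\infty$. $\square$

## C The phase transition for log-concave data

In this appendix $P_0$ is log-concave, so $\mu$ is log-concave by (T2). In particular $\mu$ has all moments and $I<\infty$.

### C.1 Fluctuations of the image information

We begin with an auxiliary estimate, which is a direct application of (T4).

**Lemma C.1.** *The function $J$ is convex, $\operatorname{Var}J\le2I$, and*

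$$\mathbb E\,v(Y)^2+\operatorname{Var}D(Y)=\operatorname{Var}\imath\le4I. \tag{13}$$

**Proof.** Let $U=-\ln p$ and $m(y)=\mathbb E[X|Y=y]$. Differentiation gives $\nabla U(y)=y-m(y)$ and $\nabla^2U(y)=\mathrm{Id}-\operatorname{Cov}(X|Y=y)$. By (T2), $U$ is convex, so $\nabla U$ is 1-Lipschitz. It follows that

$$J(x)=\mathbb EU(x+\eta)-\tfrac n2\ln(2\pi e)$$

is convex, with Lipschitz gradient $\nabla J(x)=x-\mathbb Em(x+\eta)$. In particular $\int\nabla J\,d\mu=0$, and (T4) applies.

Noise orthogonal to the affine hull of $\mu$ cancels in $\imath$, so we may assume that $\mu$ has a density. Every posterior then satisfies (T5). For any $g$ admissible in (T4), Cauchy–Schwarz gives

$$\int g\,\partial_iJ\,d\mu=\mathbb E\big[g(X)(X_i-m_i(Y))\big]=\mathbb E\operatorname{Cov}(g(X),X_i\,|\,Y)\le\big(\mathbb E\operatorname{Var}(X_i|Y)\big)^{1/2}.$$

Now (T4) and (T6) give $\operatorname{Var}J\le2I$. Lemma B.2 gives $\mathbb E\operatorname{Var}(\imath|X)\le2I$, and (13) follows from the law of total variance. $\square$

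A variance bound does not suffice when $I$ is much larger than $R$. There we need an exponential lower tail. We obtain it by running a continuous version of the Blahut–Arimoto iteration [22] backwards, which preserves log-concavity.

**Lemma C.2.** *For $0<a<I$ and $0<t\le I$,*

$$\mathbb P(J\le a)\le e^{-(I-a)^2/(4I)},\qquad \mathbb P(\imath\le I-t)\le2e^{-t^2/(16I)}.$$

**Proof.** For an input law $\nu$, write $J_\nu$ and $I(\nu)$ for its image information and mutual information. The chain rule for relative entropy gives

$$\int J_\mu\,d\nu=I(\nu)+D_{KL}(\nu*\gamma\,\|\,\mu*\gamma). \tag{14}$$

Suppose first that $\mu$ has compact convex support $\mathcal K$. We claim that

$$I(\nu)\le a\quad\Longrightarrow\quad D_{KL}(\nu\|\mu)\ge\frac{(I-a)^2}{4I}. \tag{15}$$

We may assume that this divergence is finite.

For $f\in C(\mathcal K)$, let $\mu^f$ be the probability measure proportional to $e^{-f}\mu$. The density of $\mu^f$ with respect to $\mu^g$ lies between $e^{-2\|f-g\|_\infty}$ and $e^{2\|f-g\|_\infty}$, and the same is true after convolution with $\gamma$. Hence $f\mapsto J_{\mu^f}$ is a 2-Lipschitz map on $C(\mathcal K)$. By Lemma C.1, it sends convex functions to convex functions.

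Picard iteration therefore solves $\partial_sf_s=J_{\mu^{f_s}}$ with $f_0=0$ for all $s\ge0$. All the iterates are convex, so every $f_s$ is convex. Write $\mu_s=\mu^{f_s}$, $J_s=J_{\mu_s}$ and $I_s=I(\mu_s)$. Then $\mu_s$ is log-concave and $\partial_s\mu_s=-(J_s-I_s)\mu_s$.

Let $p_s$ be the density of $\mu_s*\gamma$. Because $\mathcal K$ is compact, $p_s$ has Gaussian upper and lower bounds and $|\partial_sp_s|/p_s$ is bounded, uniformly in $s$. We may thus differentiate $I_s=-\int p_s\ln p_s-\frac n2\ln(2\pi e)$ under the integral. By Lemma C.1,

$$\partial_sI_s=-\int(\partial_sp_s)\ln p_s=-\operatorname{Var}_{\mu_s}J_s\ge-2I_s .$$

So $I_s\ge Ie^{-2s}$.

Put $H_s=D_{KL}(\nu\|\mu_s)$. By (14) and data processing,

$$\partial_sH_s=\int J_s\,d\nu-I_s\le a+H_s-Ie^{-2s}.$$

Let $\rho=\sqrt{a/I}$. Multiply by $e^{-s}$, integrate until $e^{-s}=\rho$, and use $H_s\ge0$. This gives

$$H_0\ge\frac{I(1-\rho^3)}3-a(1-\rho)=I(1-\rho)^2\,\frac{1+2\rho}3\ge I(1-\rho)^2\,\frac{(1+\rho)^2}4,$$

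which is (15).

For general $\mu$, assume $\mathbb P(J\le a)>0$, and let $B_r$ be the ball of radius $r$ about the origin. Put $\mu'_r=\mu(\cdot\,|B_r)$ and $\nu_r=\mu(\cdot\,|\,B_r\cap\{J\le a\})$. By (14), $I(\nu_r)\le a$. Mutual information is lower semicontinuous, so $\liminf_rI(\mu'_r)\ge I$. Also $D_{KL}(\nu_r\|\mu'_r)\to-\ln\mathbb P(J\le a)$. Applying (15) to $\mu'_r$ and $\nu_r$ and letting $r\to\infty$ proves the first bound.

For the second bound, the event $J\le I-t/2$ has probability at most $e^{-t^2/(16I)}$. On its complement, (9) with $a=I-t$ bounds $\mathbb P(\imath\le I-t\,|\,X)$ by the same quantity. $\square$

### C.2 The posterior at a fixed observation

Fix $y$. The function $x\mapsto\imath(x,y)$ is concave. By Lemma A.1(ii), we may realize the weights as $W_j=e^{\ell(u_j)}$, where $\ell$ is concave and nondecreasing and the $u_j$ are i.i.d. exponential variables of mean one. Then

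$$q(u)=e^{\ell(u)-u}$$

is a log-concave probability density on $(0,\infty)$. Under $q$, the variable $\ell(u)$ has mean $D(y)$ and variance $v(y)^2$.

Extend $q$ continuously to $0$. Let $u^*$ be its smallest mode, and put $\tau=e/q(u^*)$. Derivatives below are right derivatives.

**Lemma C.3.**

*(i) $\ell(u)\le u$ for all $u$, and $\tau\ge1$.*

*(ii) $\ell'\ge1+1/\tau$ on $(0,u^*-\tau)$, and $\ell'\le1-1/\tau$ on $(u^*+\tau,\infty)$.*

*(iii) $\tau+|u^*-D(y)|\le C(1+v(y))$.*

**Proof.** (i) Since $\ell$ is nondecreasing, $1\ge\int_u^\infty q\ge q(u)$.

(ii) By unimodality, $q(u^*\pm\tau)\le1/\tau=q(u^*)/e$ whenever the argument is positive. Concavity of $\ln q$ gives the slope bounds. It also gives $q(u)\le q(u^*)e^{1-|u-u^*|/\tau}$ for all $u$.

(iii) The last bound yields $\mathbb E_q|u-u^*|\le2e^2\tau$. Using $q\le1$, and Gibbs' inequality with the density $\frac12e^{-|u-u^*|}$, we get

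$$0\le-\mathbb E_q\ln q\le\mathbb E_q|u-u^*|+\ln2 .$$

As $D(y)=\mathbb E_qu+\mathbb E_q\ln q$, it follows that $|D(y)-u^*|\le C\tau$.

Since $u=\ell(u)-\ln q(u)$, (T7) bounds the standard deviation of $u$ under $q$ by $v(y)+1$. A density bounded by $q(u^*)$ has standard deviation at least $1/(\sqrt{12}\,q(u^*))$. Hence $\tau\le C(1+v(y))$. $\square$

Order the sample as $u_{(1)}\ge\dots\ge u_{(N)}$, and let $w_{(1)}\ge\dots\ge w_{(N)}$ be the corresponding posterior weights. Define

$$\Xi=\max_k\big|u_{(k)}-(R-\ln k)\big| .$$

The variable $U_k=e^{-u_{(k)}}$ is the $k$th smallest of $N$ uniform variables. For $r\ge2$, a union bound and the binomial Chernoff bound give

$$\mathbb P(U_k\le e^{-r}k/N)\le e^{k(1-r)},\qquad \mathbb P(U_k>e^rk/N)\le e^{-ke^r/8}.$$

Summing over $k$ gives $\mathbb P(\Xi>r)\le Ce^{-r}$. Thus $\mathbb E\,\Xi^2\le C$, uniformly in $N$.

Now condition on the sample. Let $K$ be a random rank that equals $k$ with probability $w_{(k)}$. Write $\Pr$ and $\langle\cdot\rangle$ for probability and expectation over $K$.

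**Lemma C.4.** *Let $\kappa\ge1$.*

*(i) If $\ell'\ge1+1/\kappa$ on $(0,a)$, then $\langle(\ln K-(R-a)_+)_+\rangle\le C\kappa(1+\Xi)$.*

*(ii) If $a\ge0$ and $\ell'\le1-1/\kappa$ on $(a,\infty)$, then $\langle(R-a-\ln K)_+\rangle\le C\kappa(1+\Xi)$.*

*(iii) For every $b\ge0$, $\ |S-b|\le2\langle|\ln K-b|\rangle+\ln3$.*

**Proof.** Let $M=\lceil e^{\kappa(3+4\Xi)}\rceil$. Let block $j$ consist of the ranks $k\le N$ with $(j-1)M<k\le jM$. We compare the mass of block $j$ with the single weight $w_{(j)}$.

(i) The claim is trivial for $a\le0$, because $\ln K\le R$. Otherwise put $j_0=\lceil e^{(R-a)_++\Xi}\rceil$. Let $j>j_0$, and let $k$ belong to block $j$. Then $u_{(j)}\le a$. Also $k>jM/2$, so $u_{(j)}-u_{(k)}\ge\ln(M/2)-2\Xi$. Therefore

$$\ln\frac{w_{(j)}}{w_{(k)}}\ge\Big(1+\frac1\kappa\Big)\Big(\ln\frac M2-2\Xi\Big)\ge\ln(2M).$$

So block $j$ has mass at most $w_{(j)}/2$. Summing over blocks gives $\Pr(K>Mj)\le\frac12\Pr(K>j)$ for all $j\ge j_0$. Hence $\Pr(K>M^ij_0)\le2^{-i}$ for $i\ge0$, and $\langle(\ln K-\ln j_0)_+\rangle\le2\ln M$. This proves (i).

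(ii) Put $k_0=e^{R-a-\Xi}\le N$. Let $jM\le k_0$, and let $k$ belong to block $j$. Then $u_{(k)}\ge a$ and $0\le u_{(j)}-u_{(k)}\le\ln M+2\Xi$. Therefore

$$\ln\frac{w_{(j)}}{w_{(k)}}\le\Big(1-\frac1\kappa\Big)(\ln M+2\Xi)\le\ln\frac M2 .$$

So block $j$ has mass at least $2w_{(j)}$. Summing gives $\Pr(K\le z/M)\le\frac12\Pr(K\le z)$ for all real $0<z\le k_0$. Hence $\langle(\ln k_0-\ln K)_+\rangle\le2\ln M$, which proves (ii).

(iii) Since $w_{(k)}\le1/k$, we have $S\ge\langle\ln K\rangle$. Splitting the sum at $e^b$ shows that $\sum_{k\ge1}k^{-1}e^{-|\ln k-b|}\le3$. Gibbs' inequality then gives $S\le\langle\ln K\rangle+\langle|\ln K-b|\rangle+\ln3$. $\square$

**Proof of Theorem 4.1(a).** Take $\kappa=\tau$ and $b=(R-u^*)_+$. By Lemma C.3(ii), Lemma C.4(i) applies with $a=u^*-\tau$, and Lemma C.4(ii) applies with $a=u^*+\tau$. Together with $\ln K\ge0$, they give $\langle|\ln K-b|\rangle\le C\tau(1+\Xi)$. Lemmas C.4(iii) and C.3(iii) now yield

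$$|S-(R-D(y))_+|\le C(1+v(y))(1+\Xi).$$

Take second moments. $\square$

### C.3 Proof of Theorem 4.1(b)

Put $Q=|S-(R-D(Y))_+|$ and $g=|R-I|$. By (6) and (13), both $\mathbb E(R-D)_+$ and $\mathbb E(R-\imath)_+$ are within $\Delta$ of $(R-I)_+$. It therefore suffices to prove $\mathbb E_\star Q\le C\Delta$.

**Training observations, $R\le I$.** By Lemma B.1,

$$\mathbb E_{train}Q\le\mathbb E_{train}S+\mathbb E(R-D)_+\le\ln2+2\Delta .$$

**Training observations, $R>I$.** Let $h=\imath-D$, so that $\mathbb E[h|Y]=0$ and $\mathbb Eh^2\le4I$. From the definition of $S$,

$$S-(R-D)=\ln Z-A_h/Z .$$

Since $S\ge0$, we have $Q\le|S-(R-D)|$. By (4),

$$\mathbb E_{train}Q\le\mathbb E_{train}|\ln Z|+\mathbb E_{test}|A_h| .$$

The first term is at most $\ln4+\Delta$, by Lemma B.1 and (6). The second is at most $\mathbb E|h|\le2\sqrt I$, which settles the case $I<1$. For $I\ge1$, we also apply (5) with $c=I+g/2$. Chebyshev's inequality gives $\mathbb P(\imath>c)\le16I/g^2$, so Cauchy–Schwarz yields

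$$\mathbb E_{test}|A_h|\le16I/g+2\sqrt I\,e^{-g/4}\le24I/g .$$

The smaller of the two bounds on $\mathbb E_{test}|A_h|$ is at most $C\Delta$.

**Test observations: a reduction.** Part (a) and (13) give $\mathbb E_{test}Q^2\le C(1+I)$. This settles the cases $I<1$ and $g\le\sqrt I$. From now on assume $I\ge1$ and $g>\sqrt I$, so that $\Delta=1+I/g$. By Cauchy–Schwarz, for any event $B$,

$$\mathbb P_{test}(B)\le CI/g^2\quad\Longrightarrow\quad\mathbb E_{test}[Q;B]\le CI/g . \tag{16}$$

**Test observations, $R>I$.** By (4), $\mathbb E_{test}[Q;Z\ge\frac12]\le2\,\mathbb E_{train}Q\le C\Delta$. By Markov's inequality and (5) with $h=1$ and $c=I+g/2$,

$$\mathbb P_{test}(Z<\tfrac12)\le64I/g^2+2e^{-g/4}\le CI/g^2 .$$

Now apply (16).

**Test observations, $R<I$.** Call $y$ *good* if

$$\tau(y)\le g,\qquad|u^*(y)-I|\le g/4,\qquad\mathbb P(\imath\le I-g/2\,|\,Y=y)\le e^{-g^2/(128I)}.$$

Lemma C.3(iii) and (13) give $\mathbb E[\tau^2+(u^*-I)^2]\le CI$. So the first two conditions fail with probability at most $CI/g^2$. By Lemma C.2 with $t=g/2$ and Markov's inequality, the third fails with probability at most $2e^{-g^2/(128I)}\le256I/g^2$. By (16), it remains to treat good $y$.

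For good $y$, the mode $u^*$ lies to the right of $I-g/2=R+g/2$. So $q$ is nondecreasing on $[R,R+g/2]$. Using $\ell(u)\le u$, we obtain

$$\frac g2\,q(R)\le\int_0^{I-g/2}q\le\mathbb P(\imath\le I-g/2\,|\,Y=y)\le e^{-g^2/(128I)}.$$

Also $q(u^*)=e/\tau\ge2/g$ and $u^*-R\le5g/4$. By concavity, on $(0,R)$ we have

$$\ell'-1=(\ln q)'\ge\frac{\ln q(u^*)-\ln q(R)}{u^*-R}\ge\frac g{160I}.$$

Apply Lemma C.4(i) with $a=R$ and $\kappa=160I/g$, and then Lemma C.4(iii) with $b=0$. This gives $S\le C(I/g)(1+\Xi)$. Therefore

$$\mathbb E_{test}[Q;\,Y\text{ good}]\le CI/g+\mathbb E(R-D)_+\le C\Delta .\qquad\square$$

## D Examples

### D.1 The coefficient $1/\sqrt\pi$ is optimal

Fix $N$. Let $\mu=\mathcal N(0,s\,\mathrm{Id}_n)$, with $s$ chosen so that $I=\frac n2\ln(1+s)=R$. Then

$$J(x)=R+\frac{|x|^2-ns}{2(1+s)},\qquad \imath=R+\frac{|Y|^2}{2(1+s)}-\frac{|\eta|^2}2 .$$

Diagonalizing the quadratic form shows that $\imath-R$ has the law of $\sqrt{s/(1+s)}\,\sum_{i\le n}G_iG_i'$, where the $G_i$ and $G_i'$ are independent standard normal variables.

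Let $n\to\infty$, so that $ns\to2R$. Then $\operatorname{Var}J\to0$. Also $\imath-R$ converges in law to $\mathcal N(0,2R)$, with bounded second moments. Hence

$$\mathbb E(R-J)_+\to0,\qquad \mathbb E(R-\imath)_+\to\sqrt{R/\pi}.$$

Lemma B.1 gives $\liminf_n\mathbb E_{train}S\ge\sqrt{R/\pi}-\ln2$. This completes the proof of Theorem 3.1(a). Since $(R-I)_+=0$, it also shows that the order $\sqrt R$ in Theorem 4.1(b) is attained on training observations.

### D.2 The mutual information formula can fail for general data

Let

$$\mu=\varepsilon\,\delta_0+(1-\varepsilon)\,\mathcal N(0,\mathrm{Id}_n),\qquad N=\lceil e^{n/100}\rceil,\qquad n\to\infty,$$

with $\varepsilon\le\frac12$. Mutual information is concave in the input law, so $I\ge\frac n4\ln2>R$. Thus (1) predicts zero entropy.

**Failure on training observations.** Take $\varepsilon=\frac12$. Since $p(y)\ge\frac12p(y|0)$, we have $J(0)\le\ln2$. By (3), $\mathbb E_{train}S\ge R/2-O(1)$.

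**Failure on test observations only.** Take $\varepsilon=N^{-1/2}$. Let $p_0$ and $p_1$ be the output densities of the atom and of the Gaussian component. Let $\imath_1$ be the information density for the Gaussian component alone. It has mean $\frac n2\ln2$ and variance $n/2$.

On the Gaussian component, $\imath\ge\imath_1-\ln(1+p_0/p_1)$, and the subtracted term has mean at most $\ln2$ by Jensen's inequality. By (6), this component contributes $O(1)$ to $\mathbb E(R-\imath)_+$. The atom contributes at most $\varepsilon(R+1)$, because $\mathbb E[e^{-\imath}|x]=1$. Lemma B.1 and Jensen's inequality therefore give

$$\mathbb E_{train}S=O(1),\qquad \mathbb E(R-D)_+=O(1).$$

With probability $1-\varepsilon$, a test observation comes from the Gaussian component and has law $\mathcal N(0,2\,\mathrm{Id}_n)$. The likelihood of a Gaussian training point $X'$, divided by that of the atom, is $\rho=e^{Y\cdot X'-|X'|^2/2}$. A Gaussian integral gives $\mathbb E\rho^{1/4}=(9/8)^{-n/2}$.

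Since $N(9/8)^{-n/2}\to0$, with probability tending to one no training point has $\rho>1$. With probability tending to one, the training set also contains at least $\sqrt N/2$ copies of the atom. On these events $\max_jw_j\le2/\sqrt N$, and so $S\ge R/2-\ln2$. Hence

$$\mathbb E_{test}S\ge(\tfrac12-o(1))R,$$

and both the test and pointwise versions of (1) fail.

The repeated training points are not essential. For fixed $n$, the entropy $S$ is a bounded continuous function of the data and the observation. Replacing the atom by a sufficiently narrow Gaussian therefore changes both mean entropies by an arbitrarily small amount.
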